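\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,lmodern}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\nn}{[\![1,n]\!]}
\newcommand{\leb}{\mathrm{Leb}}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\rho}{\varrho}
\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

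\title{Perpetual oscillations of infinitesimal gradient boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In binary classification, infinitesimal gradient boosting drives the training loss to zero. We ask which classifier it selects in the long run, and show that it may select none. For the exponential and cross-entropy losses, for every tree depth and all softmax parameters, and already with two covariates, we construct open sets of samples of any size $n\geq 11$ on which the predicted class changes infinitely often. The changes affect an arbitrarily large fraction of the feature space simultaneously. With high probability, the same holds for the stochastic algorithm run with a small fixed learning rate. In high dimension, we obtain noiseless distributions for which the test error oscillates forever between $0$ and nearly $1$. The oscillations are caused by the Newton step that defines the leaf values.
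\end{abstract}

\textbf{Keywords:} gradient boosting, softmax gradient tree, implicit bias, long time behavior, Newton step.

\textbf{MSC 2020 subject classifications:} primary 62H30; secondary 34D05, 60J20.

\tableofcontents

\section{Introduction and main results}

\subsection{Background}
A flexible model can label a training sample correctly in many different ways, and the optimization method decides between them. This choice, known as the implicit bias of the method, is well understood for several first order algorithms on separable data. AdaBoost with small steps approaches the maximal $\ell^1$-margin \citep{ZY05,T13}. Gradient descent for logistic regression converges in direction to the hard margin support vector machine \citep{S18}, and \citet{PDF24} obtain a counterpart for mirror flows.

Tree-based gradient boosting \citep{F01} is not quite a first order method, because the value of each leaf is computed by a Newton step. This rule goes back to LogitBoost and Gentle AdaBoost \citep{FHT00} and underlies XGBoost \citep{CG16}. \citet{DD21} combined it with randomized softmax trees and proved that, as the learning rate vanishes, the algorithm follows a differential equation, which they called infinitesimal gradient boosting. Its large sample behavior is studied in \citet{DD22,DD26}, and \citet{DDD25} identify it as a Riemannian gradient flow of the empirical loss. For a fixed sample, the known long time results concern the loss. It tends to zero, for instance, when some covariate takes distinct values on the sample \citep[Proposition~4.11]{DD21}; see \citet{Z26} for convergence rates of Newton boosting in discrete time. The predictor then diverges at each observation, with the correct sign. This says nothing about its sign elsewhere.

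We ask whether that sign eventually settles. For the gradient flow of an analytic convex loss, a positive answer seems likely. We show that the answer is negative, in a way that resists perturbations of the data and the noise of the algorithm.

The closest negative results that we know have different causes. AdaBoost, which takes large greedy steps, can cycle and miss the maximal margin \citep{RDS04}, and its weights need not approach a cycle \citep{W26}. Neither result excludes convergence of the normalized classifier. Gradient descent can fail to converge in direction when the step size is too large for the loss to be minimized \citep{WBL23}, or when the loss is built to switch infinitely often between two tail behaviors \citep{JDST20}. \citet{BP22} construct a smooth convex function whose Newton flow oscillates. In our examples the loss is a standard one and decays exponentially fast, the steps are infinitesimal, and only a finite sample is at our disposal. The mechanism is an oscillation with geometrically growing phases. This idea comes from the unstable queueing networks of \citet{KS90} and \citet{RS92}, and its effect on time averages is familiar from heteroclinic cycles \citep{G92}. Our contribution is to show that boosting with axis-parallel trees in the plane can be such an oscillator.

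Our results have limitations. They concern specially designed samples and times far beyond those used with early stopping. The leaf values carry no ridge penalty, as in \citet{DD21}. We do not know whether the classifier always converges when there is a single covariate.

After recalling the model, we state the main results. Section~\ref{sec:cluster} shows that deep trees act like stumps on a small cluster of points. Section~\ref{sec:design} describes the samples and their dynamics, and Section~\ref{sec:osc} analyzes the oscillations. All proofs are given in Section~\ref{sec:proofs}.

\subsection{Tree-based gradient boosting for classification}
Let $(x_i,y_i)_{1\leq i\leq n}$ be a sample in $[0,1]^p\times\{-1,1\}$ in which both labels occur. The loss is $L(y,z)=\ell(yz)$, where $\ell(u)=e^{-u}$ (exponential loss) or $\ell(u)=\log(1+e^{-u})$ (cross-entropy). A predictor $F$ has margins $m_i=y_iF(x_i)$, residuals $r_i=-y_i\ell'(m_i)$ and training loss $L_n=\frac1n\sum_i\ell(m_i)$. For $A\subset\nn$, set
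\[
S(A)=\frac1n\sum_{i\in A}r_i,\qquad H(A)=\frac1n\sum_{i\in A}\ell''(m_i),\qquad \tilde r(A)=\frac{S(A)}{H(A)},\qquad \tilde r(\emptyset)=0.
\]

The \emph{softmax gradient tree} with parameters $\beta\in[0,\infty)$, $K\geq1$ and $d\geq1$ splits $[0,1]^p$ recursively up to depth $d$. In each cell, $K$ independent candidates are drawn, each made of a uniform coordinate and a uniform threshold on the corresponding side of the cell. One of them is selected with probability proportional to $e^{\beta\Delta}$, where the score $\Delta\in[0,\|r\|_\infty^2]$ is the decrease in the empirical mean squared error of the residuals. The \emph{trace} of a leaf is the set of indices of the observations that it contains. A leaf with trace $A$ receives the value $\tilde r(A)$.

The law of the tree depends on $F$ only through $m=(m_i)_{1\leq i\leq n}$. Let $Q_m(A)$ be the probability that some leaf has trace $A$, and $Q_m(A;x)$ the probability that the leaf containing $x$ has trace $A$. The expected tree, denoted by $\T(F)$ or $\T(m)$, is
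\begin{equation}\label{eq:T}
\T(m)(x)=\sum_A Q_m(A;x)\,\tilde r(A),\qquad\text{so that}\qquad \T(m)(x_i)=\sum_{A\ni i}Q_m(A)\,\tilde r(A).
\end{equation}
We drop the subscript $m$ for totally randomized trees ($\beta=0$). By \citet[Proposition~2.1]{DD21}, the law of the splits has a density with respect to the totally randomized law, and this density is an average of products of $2^d-1$ factors of the form $Ke^{\beta\Delta_1}/\sum_{k\leq K}e^{\beta\Delta_k}$. In particular,
\begin{equation}\label{eq:RN}
e^{-2^d\beta\|r\|_\infty^2}\,Q(A;x)\leq Q_m(A;x)\leq e^{2^d\beta\|r\|_\infty^2}\,Q(A;x).
\end{equation}

Gradient boosting with learning rate $\lambda$ starts from the constant $\hat F_0$ that minimizes $L_n$. It obtains $\hat F^\lambda_{l+1}$ from $\hat F^\lambda_l$ by adding $\lambda$ times a new softmax gradient tree grown at $\hat F_l^\lambda$. \emph{Infinitesimal gradient boosting} $(\hat F_t)_{t\geq0}$ is the solution of
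\[
\frac{\rmd}{\rmd t}\hat F_t=\T(\hat F_t)
\]
started at $\hat F_0$. It exists for all times and is the limit in probability of $\hat F^\lambda_{[t/\lambda]}$ on bounded time intervals \citep[Theorems~1.9 and~1.12]{DD21}. The predicted class at $x$ is $\sign\hat F_t(x)$.

\subsection{Main results}
In the following statements, the loss is either of the two above and $(\beta,K,d)$ is arbitrary but fixed.

\begin{theorem}\label{thm:main}
Let $p\geq2$ and $a\in(0,1/11]$. There exist $c>0$ and eleven disjoint open balls in $(0,a)^p$, each carrying a label, with the following property. Consider a sample of any size $n$ such that every observation lies in one of the balls and has its label, and every ball contains at least $an$ observations. Then:
\begin{enumerate}[(i)]
\item $y_i\hat F_t(x_i)\geq ct$ for all $i$ and all large $t$;
\item there are times $t_k>0$ with $3\leq t_{k+1}/t_k\leq16$ such that, for all large $k$,
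\[
(-1)^k\hat F_{t_k}(x)\geq c\,t_k\qquad\text{for all }x\in[a,1]^p;
\]
\item the vector $(\hat F_t(x_i))_{1\leq i\leq n}$ divided by its norm has no limit as $t\to\infty$.
\end{enumerate}
\end{theorem}

Thus the classifier keeps returning to the constant $+1$ and to the constant $-1$ on almost all of the feature space, with a confidence that grows linearly in time. Taking $a\leq1/22$ gives an open set of such samples for every $n\geq11$. Moreover, for i.i.d.\ observations from the equal mixture of the uniform laws on these labeled balls, the hypothesis holds almost surely for all large $n$.

The convergence of $\hat F^\lambda_{[t/\lambda]}$ on bounded intervals transfers only finitely many oscillations to the algorithm. In fact they never stop.

\begin{theorem}\label{thm:algo}
For every sample as in Theorem~\ref{thm:main}, there are $\lambda_0,c'>0$ such that, for every fixed $\lambda\in(0,\lambda_0]$, with probability at least $1-e^{-c'/\lambda}$, properties (i)--(iii) hold with $\hat F^\lambda_{[t/\lambda]}$ in place of $\hat F_t$.
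\end{theorem}

In Theorem~\ref{thm:main}, the predictions oscillate away from the data. In high dimension, they can oscillate at most of the points drawn from the distribution that generated the sample. Let $\mathrm{err}(F)=\mathbb{P}(YF(X)\leq0)$ denote the test error.

\begin{theorem}\label{thm:risk}
Let $\alpha\in(0,1)$, $n\geq(20/\alpha)\log(11/\alpha)$ and $p=2+\lceil2n/\alpha\rceil$. There is a distribution of $(X,Y)$ on $[0,1]^p\times\{-1,1\}$, under which $Y$ is a step function of $X^1$ with six jumps, such that with probability at least $1-\alpha$ over an i.i.d.\ sample of size $n$,
\[
\liminf_{t\to\infty}\mathrm{err}(\hat F_t)=0\qquad\text{and}\qquad\limsup_{t\to\infty}\mathrm{err}(\hat F_t)\geq1-\alpha.
\]
\end{theorem}

\begin{remark}
The Newton step is essential. Take $\beta=0$ and replace $\tilde r(A)$ by the mean residual $nS(A)/|A|$. By \eqref{eq:T}, the dynamics become the Euclidean gradient flow of $L_n$ for a linear model with the finitely many features $(nQ(A)/|A|)^{1/2}\mathbf 1_{\{i\in A\}}$. This is the setting of \citet{S18}, where the direction converges on separable data.
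\end{remark}

\section{Randomized trees on a small cluster}\label{sec:cluster}
Call $A\subset\nn$ \emph{proper} if neither $A$ nor $A^c$ is empty. For points $v_1,\ldots,v_n\in\R^p$, not necessarily distinct, and a proper set $A$, define
\[
\mu_j(A)=\leb\big\{\theta\in\R:A=\{i:v_i^j\geq\theta\}\big\},\qquad \mu(A)=\sum_{j=1}^p\big(\mu_j(A)+\mu_j(A^c)\big).
\]
So $\mu(A)$ is the total length of the axis-parallel cuts that have $A$ as one of their sides. When the points are shrunk to a small cluster, a tree rarely separates them more than once. This will let us treat all depths together.

\begin{proposition}\label{prop:cluster}
Let $p\geq2$, $d\geq 1$ and $a\in(0,1)$. There exist $z\in(0,a)^p$, positive numbers $\gamma_1,\ldots,\gamma_p,\chi_{\min}$ and functions $\chi_j:[a,1]^p\to[\chi_{\min},1]$ with the following property. For all $v_1,\ldots,v_n\in\R^p$ and every proper $A$, the points with coordinates $x_i^j=z^j+\sigma v_i^j/\gamma_j$ satisfy, as $\sigma\to0$,
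\[
\frac{Q(A)}\sigma\longrightarrow\mu(A),\qquad\frac{Q(A;x)}\sigma\longrightarrow\sum_{j=1}^p\chi_j(x)\mu_j(A)\quad\text{uniformly in }x\in[a,1]^p.
\]
\end{proposition}

\section{A design with eleven types}\label{sec:design}
\subsection{Construction}
The design depends on parameters $g,\kappa_-,\kappa_+,\epsilon\in(0,1/100]$, which will be chosen in this order. Put $G_\pm=1-g+\kappa_\pm$. Ten points, called the types $(k,+)$ and $(k,-)$ for $0\leq k\leq4$, are placed on the two sides of the origin. The first coordinate of $(k,\pm)$ is $\pm(l_0+\cdots+l_k)$, the coordinates beyond the second are zero, and the remaining data are as follows.
\[
\begin{array}{l|ccccc}
k&0&1&2&3&4\\\hline
\text{label}&\pm1&\pm1&\pm1&\mp1&\pm1\\
\text{gap }l_k&g/2&G_\pm&15&2+\epsilon&2\\
\text{second coordinate}&0&\sqrt\epsilon&0&3\epsilon&6\epsilon
\end{array}
\]
The eleventh type, denoted by $*$, has label $-1$, and its first coordinate exceeds that of $(4,+)$ by $1$. It comes in two versions.
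\begin{itemize}
\item In the \emph{planar design}, it is a single point, with second coordinate $-100$ and all later coordinates zero.
\item In the \emph{sparse design}, it consists of $p-2$ points. They have second coordinate $\sqrt\epsilon$, one later coordinate equal to $100$, and the others zero.
\end{itemize}

We study approximate solutions of the boosting equation, on the time scale $1/\sigma$, for samples that approximately realize a design.

\begin{assumption}\label{ass:A} The following hold for some $0<\sigma\leq\delta$.
\begin{enumerate}[label={$(A\arabic*)$}]
\item\label{A1} Each observation is assigned a design point $v_i$ with label $y_i$. All eleven types occur, and each design point that occurs does so at least $an$ times.
\item\label{A2} $\sum_{A\text{ proper}}|Q(A)/\sigma-\mu(A)|\leq\delta$.
\item\label{A3} The path $m:[0,\infty)\to\R^n$ is locally Lipschitz, $m_i(0)=y_i\hat F_0$, and the function $\rho=\max_i|m_i'-\sigma^{-1}y_i\T(m)(x_i)|$ satisfies $\int_0^t\rho\leq\delta(1+t)$ for all $t\geq 0$.
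\end{enumerate}
\end{assumption}

Unless stated otherwise, positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $(\ell,\beta,K,d,p,a)$. We write $u\simeq v$ when $|u-v|$ is bounded by a function whose integral over $[0,t]$ is at most $C(1+\delta t)$ for all $t$. Such a function is called \emph{negligible}.

\subsection{Reduced dynamics}
The observations of types $(0,\pm)$ form the \emph{core}. Their margins grow slowly, so they soon carry almost all of the loss. Since the residuals are centered, any leaf that contains the core then has a value close to zero. We now name the values of the other leaves.

Define the weight $w_k^\pm=\frac1n\sum e^{-m_i}$, where the sum is over the observations of type $(k,\pm)$, and put $M_k^\pm=-\log w_k^\pm$. We omit the sign $\pm$ when a formula holds on each side. Set
\[
a_1=1-\frac{2w_3}{w_1+w_2+w_3+w_4},\qquad a_2=1-\frac{2w_3}{w_2+w_3+w_4},\qquad a_3=1-\frac{2w_3}{w_3+w_4}.
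\]
Let $s_1,s_2,s_3$ be the weighted mean labels, over both sides together, of the types with $k\in\{1,3,4\}$, $k\in\{1,4\}$ and $k=1$ respectively. Finally, set
\[
U=3\epsilon s_1+3\epsilon s_2+(\sqrt\epsilon-6\epsilon)s_3.
\]

\begin{proposition}\label{prop:reduced}
There are $g,\delta_0>0$, depending only on $(\ell,\beta,K,d,p,a)$, such that Assumption~\ref{ass:A} with $\delta\leq\delta_0$ implies the following.
\begin{enumerate}[(i)]
\item All margins satisfy $m_i>-2/a-1$ and $ct-C\leq m_i\leq C(1+t)$. For $i$ of type $(k,\pm)$, we have $m_i=M_k^\pm+O(1+\delta t)$.
\item On side $\pm$,
\begin{equation}\label{eq:reduced}
\begin{aligned}
M_1'&\simeq g+Ga_1\pm U, &\qquad (M_2+M_3)'&\simeq-(2+\epsilon)a_3\mp3\epsilon s_1,\\
M_2'&\simeq g+Ga_1+15a_2, & (M_3+M_4)'&\simeq2\pm3\epsilon s_2.
\end{aligned}
\end{equation}
\item Suppose that $x\in[0,1]^p$ and $\chi_1,\chi_2\in[0,1]$ satisfy
\begin{equation}\label{eq:test}
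\sum_A\big|Q(A;x)/\sigma-\chi_1\mu_1(A)-\chi_2\mu_2(A)\big|\leq\delta,
\end{equation}
where $A$ ranges over the nonempty sets that do not contain the whole core. Then
\[
\sigma^{-1}\T(m)(x)\simeq\chi_1\big((M_4^+)'-1-3\epsilon(s_1+s_2)\big)+\chi_2U.
\]
\end{enumerate}
\end{proposition}
From now on, $g$ has this value.

\section{Expanding oscillations}\label{sec:osc}
\subsection{The slow variables}
In \eqref{eq:reduced}, all four margins of each side grow at a speed close to $1$. The term $Ga_1$ keeps $w_1$ of order $\sqrt{w_2w_3}/\kappa$, and it is absent from the equation for $M_2+M_3$. Type $1$ is therefore a heavy copy of the pair of types $2$ and $3$, which follows this pair without pulling on it. The leaf values $s_j$ compare the two heavy copies, and the outcome acts on the lighter types with a strength of order $\epsilon$.

To describe this interaction, we use the slow time $\tau=\epsilon t$, with a dot for $\rmd/\rmd\tau$, and the variables
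\[
Z_\pm=M_4^\pm-M_2^\pm+\log\epsilon,\qquad E=(M_2^-+M_3^-)-(M_2^++M_3^+)+2\log(\kappa_-/\kappa_+).
\]
The sign of $E$ tells which side is heavier, and $Z_\pm$ measures how much lighter type $4$ is than type $2$. These variables solve a system of the form
\begin{equation}\label{eq:slow}
\dot Z_\pm=\pm6s-1+f_\pm+\rho_\pm,\qquad\dot E=6s+f_+-f_-+\rho_0,
\end{equation}
where, for some constants $C_*\geq1$ and $\eta>0$ and all $\tau\geq 1$,
\begin{equation}\label{eq:cond}
\begin{gathered}
|s|\leq1,\qquad s=\sign E\ \text{ if }|E|\geq C_*,\\
0\leq f_\pm\leq12e^{-Z_\pm},\qquad f_\pm\geq7\ \text{ if }Z_\pm\leq-3,\\
|Z_\pm(1)|\leq C_*,\qquad\int_1^\tau(|\rho_+|+|\rho_-|+|\rho_0|)\leq C_*+\eta\tau.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:slow}
Let $\kappa_-$ be small enough, let $\kappa_+\leq\kappa_-$, and let $\epsilon$ be small enough given $\kappa_\pm$. Under Assumption~\ref{ass:A} with $\delta=\epsilon^2$, the system \eqref{eq:slow}--\eqref{eq:cond} holds with $\eta=C\kappa_-$ and with $C_*$ depending only on $\kappa_-$ and $(\ell,\beta,K,d,p,a)$. Furthermore,
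\begin{gather}
E(1)\geq2\log(\kappa_-/\kappa_+)-C_*,\qquad\int_0^\tau|s_j-s|\leq C_*+\eta\tau\quad(j=1,2,3),\label{eq:kick}\\
|M_4^+-t|\leq C\big(\epsilon t+|Z_+|+\log(1/\epsilon)\big).\label{eq:M4}
\end{gather}
\end{lemma}

\subsection{The oscillator}
On large scales, the terms $f_\pm$ reflect $Z_\pm$ at $0$, and the following picture emerges. Suppose that $E$ has just become positive, with $Z_+=0$ and $Z_-=h$. First $E$ increases while $Z_-$ falls to $0$. The reflection of $Z_-$ then drives $E$ down, and $E$ vanishes after a total time $h$. At that moment $Z_+=5h$, and the next phase begins with the sides exchanged. The next lemma is a rigorous version of this picture that allows for the error terms.

\begin{lemma}\label{lem:osc}
There is an absolute constant $\eta_0>0$ such that, for every $C_*\geq1$, there exists $h_*$ with the following property. If locally Lipschitz functions satisfy \eqref{eq:slow}--\eqref{eq:cond} with $\eta\leq\eta_0$ and $E(1)\geq h_*$, then $|Z_\pm(\tau)|\leq7\tau$ for large $\tau$, and there are times $\tau_k\geq 1$ such that
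\[
3\leq\frac{\tau_{k+1}}{\tau_k}\leq16,\qquad(-1)^k\int_1^{\tau_k}s\geq\frac{\tau_k}5,\qquad k\geq0.
\]
\end{lemma}

By \eqref{eq:kick}, the condition on $E(1)$ is met when $\kappa_+$ is much smaller than $\kappa_-$. We arrive at the statement behind all three theorems.

\begin{proposition}\label{prop:osc}
There are $\kappa_\pm,\epsilon_0>0$, depending only on $(\ell,\beta,K,d,p,a)$, such that Assumption~\ref{ass:A} with $\epsilon\leq\epsilon_0$ and $\delta=\epsilon^2$ implies the following. There are times $t_k>0$ with $3\leq t_{k+1}/t_k\leq16$ such that, for all large $k$ and all $(x,\chi_1,\chi_2)$ satisfying \eqref{eq:test},
\begin{equation}\label{eq:osc}
(-1)^k\int_0^{t_k}\sigma^{-1}\T(m(t))(x)\,\rmd t\geq\Big(\frac{\chi_2\sqrt\epsilon}6-C\epsilon\Big)t_k.
\end{equation}
Moreover, $m(t)/\|m(t)\|$ has no limit.
\end{proposition}

\section{Proofs}\label{sec:proofs}
\subsection{Proofs related to Section~\ref{sec:cluster}}
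Say that a split \emph{divides} a set if both of its children meet that set. The finitely many thresholds of a totally randomized tree have atomless laws, which gives the following fact.
\begin{itemize}
\item[$(\star)$] The probability that some split of a totally randomized tree divides a given cube tends to $0$ with the side of the cube, uniformly in its position.
\end{itemize}
By affine invariance, $(\star)$ also holds uniformly for trees grown in boxes whose sides are bounded from below.

\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
Let $R_l=R_l(z)$ be the cell of depth $l$ that contains $z$, and let $|R_l|_j$ be the length of its $j$th side. We have $|R_l|_j\geq\mathrm{vol}(R_l)$ and $\int_{[0,1]^p}\mathrm{vol}(R_l(z))^{-1}\rmd z=2^l$. By Fubini's theorem, we can fix $z\in(0,a)^p$ such that
\[
\gamma_j:=\frac1p\sum_{l<d}\E\big[|R_l|_j^{-1}\big]<\infty,\qquad1\leq j\leq p.
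\]
Almost surely, $z$ is interior to every $R_l$. Let $W_\sigma$ be a cube centered at $z$, with side proportional to $\sigma$, that contains all the $x_i$.

A proper trace can occur only if some split divides $W_\sigma$. The first such split is that of a cell $R_l\supset W_\sigma$ with $l<d$. Given such a cell, its split divides $W_\sigma$ with probability at most a constant times $\sigma\sum_j|R_l|_j^{-1}$. For fixed $R_l$, the sides of the two children then stay bounded from below as $\sigma\to0$. So, by $(\star)$, the conditional probability of a second dividing split tends to $0$. By dominated convergence, two or more dividing splits occur with probability $o(\sigma)$.

Given $R_l\supset W_\sigma$, its split is along coordinate $j$ and has upper side with trace $A$ with probability $\sigma\mu_j(A)/(p\gamma_j|R_l|_j)$. Summing over $l$, $j$ and the two sides gives $Q(A)/\sigma\to\mu(A)$.

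Now let $x\in[a,1]^p$. Outside the event of two dividing splits, the leaf of $x$ has trace $A$ exactly when three conditions hold: the first dividing split has upper side with trace $A$; its cell $R_l$ contains $x$; and the subtree grown in the upper child does not separate $x$ from the upper corner of $W_\sigma$. Rescale this child to the unit cube and apply $(\star)$. For fixed $R_l$, the probability of the last condition converges, uniformly in $x$ and in the threshold, to the probability $\pi_{l,j}(R_l,x)$ that a tree of depth $d-l-1$ grown in $\{u\in R_l:u^j\geq z^j\}$ does not separate $x$ from $z$. Dominated convergence gives the second limit, with
\[
\chi_j(x)=\frac1{p\gamma_j}\sum_{l<d}\E\Big[\frac{\mathbf 1_{\{x\in R_l\}}\pi_{l,j}(R_l,x)}{|R_l|_j}\Big]\leq1.
\]
For the lower bound, keep only the term $l=0$ and fix $j'\neq j$. Then $\pi_{0,j}$ is at least the probability that all later splits on the branch of $z$ are along $j'$ with thresholds below $z^{j'}$. This probability is positive and does not depend on $x$.
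\end{proof}

\subsection{Proofs related to Section~\ref{sec:design}}
\begin{proof}[Proof of Proposition~\ref{prop:reduced}]
Until $g$ is chosen in Step~3, the constants do not depend on $g$, and $\delta$ is assumed small in terms of $g$. Put $q(A)=Q_{m(t)}(A)/\sigma$. As long as all margins are at least $-2/a-1$, the numbers $\ell(m_i)$, $-\ell'(m_i)$ and $\ell''(m_i)$ are within constant factors of $e^{-m_i}$. The leaf values are then bounded and, by \eqref{eq:RN}, $q(A)$ is within constant factors of $Q(A)/\sigma$. In particular, $\sum_{A\text{ proper}}q(A)\leq C$.

\medskip
$\bullet$ Step 1: decay of the loss.\\
We have $L_n(0)\leq\ell(0)\leq1$. Since $\ell(u)\geq-u$, \ref{A1} gives $|\hat F_0|\leq1/a$. We work up to the first time at which a margin reaches $-2/a-1$. By \eqref{eq:T},
\begin{equation}\label{eq:dL}
L_n'=-\sum_{A\neq\emptyset}q(A)\frac{S(A)^2}{H(A)}+O(\rho L_n).
\end{equation}
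Call \emph{vertical} the sides of the ten cuts of the design along the first coordinate. They satisfy $q(A)\geq cg$. The set $I$ of observations of a given type is a vertical set or the difference of two nested ones. As its labels agree, $|S(I)|$ is comparable to its share of the loss. Hence $|S(A)|\geq cL_n$ for some vertical $A$, and $L_n'\leq(-cg+C\rho)L_n$. For small $\delta$, this gives $L_n\leq2e^{-cgt}$.

Consequently, each design point that occurs has a copy with margin at least $\max(-2/a,\,cgt-C)$. Two copies are separated only by sets with $\mu(A)=0$, so their margins differ by at most $C\delta(1+t)$. Thus all margins are at least
\[
\max(-2/a,\,cgt-C)-C\delta(1+t).
\]
For small $\delta$, this exceeds $-2/a-1$ at all times and is at least $cgt/2-C$. The level $-2/a-1$ is therefore never reached.

\medskip
$\bullet$ Step 2: centering of the residuals.\\
Write $S(\nn)=S_+-S_-$, where $S_\pm=\frac1n\sum_{y_i=\pm1}|r_i|$, and let $\vartheta=\log(S_+/S_-)$. The choice of $\hat F_0$ gives $\vartheta(0)=0$. We first differentiate along the exact vector field, ignoring $\rho$. Then $(S_+-S_-)'=-\sum_Aq(A)S(A)=-(S_+-S_-)/\sigma$, as in \citet[Proposition~4.7]{DD21}, and therefore
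\[
\vartheta'=-(1-e^{-\vartheta})\big(1/\sigma+S_-'/S_-\big).
\]
If $\vartheta>0$, the trace $\nn$ has a positive value and makes $S_-$ increase, so $S_-'/S_-\geq-C$. The case $\vartheta<0$ is symmetric. Restoring $\rho$ and using $\sigma\leq\delta$, we get $|\vartheta|'\leq-(1-e^{-|\vartheta|})/(2\sigma)+C\rho$. Since $|S(\nn)|\leq C(1-e^{-|\vartheta|})L_n$, it follows that
\[
\bar\rho:=\rho+\frac{|S(\nn)|}{\sigma L_n}\qquad\text{satisfies}\qquad\int_0^t\bar\rho\leq C\delta(1+t).
\]
The trace $\nn$ contributes $O(\bar\rho)$ to $\sigma^{-1}\T(m)$. In particular, $m_i\leq C(1+t)$.

\medskip
$\bullet$ Step 3: the core carries the loss.\\
Let $V$ be the part of $L_n$ due to observations outside the core. If $A$ contains the core, then
\begin{equation}\label{eq:coreleaf}
|\tilde r(A)|\leq C(\bar\rho+V/L_n).
\end{equation}
This is trivial if $V\geq L_n/2$. Otherwise it follows from $|S(A)|\leq|S(\nn)|+CV$ and $H(A)\geq cL_n$.

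The sets that contain some but not all of the core have total rate $\sum q(A)\leq Cg$. So $m_i+m_j\leq1+Cgt$ for any two core observations with opposite labels. It follows that all margins of one of the two core types are at most $1+Cgt$, and that $L_n\geq ce^{-C_1gt}$.

The vertical sets disjoint from the core satisfy $q(A)\geq c$ and $H(A)\leq CV$. The argument of Step~1, applied to these sets and the nine other types, shows that they contribute at least $cV$ to the sum in \eqref{eq:dL}. Now
\[
V'=-\sum_Aq(A)\,\tilde r(A)\,S(A\setminus\text{core})+O(\rho V).
\]
We split this sum according to whether $A$ contains none, part or all of the core. For $\phi=Ve^{C_1gt}$, which satisfies $V/L_n\leq C\phi$, we obtain
\[
\phi'\leq(-c_1+C_2g+C_2\phi+C\bar\rho)\,\phi.
\]
Also, \eqref{eq:dL} gives $c\int_0^TV\leq1+C\delta(1+T)$. So there is a constant $T$, independent of $g$, such that $V(t_1)\leq c_1/(16C_2)$ for some $t_1\leq T$ when $\delta$ is small.

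We now fix $g$ such that $e^{C_1gT}\leq2$ and $C_2g\leq c_1/4$. Then $\phi(t_1)\leq c_1/(8C_2)$. After $t_1$, as long as $\phi\leq c_1/(4C_2)$, we have for small $\delta$
\[
\log\frac{\phi(t)}{\phi(t_1)}\leq-\frac{c_1}2(t-t_1)+C\delta(1+t)<\log2-\frac{c_1}4(t-t_1).
\]
Hence $\phi$ never reaches $c_1/(4C_2)$ after $t_1$, and $V/L_n\leq Ce^{-ct}$ for all $t$. With $g$ fixed, Steps~1 and~2 give (i).

\medskip
$\bullet$ Step 4: the leaf values.\\
By (i), \eqref{eq:RN} and \ref{A2}, replacing the rates $q(A)$ of proper sets by $\mu(A)$ causes a negligible error. Both $-\ell'(m_i)$ and $\ell''(m_i)$ equal $e^{-m_i}(1+O(e^{-ct}))$. So, up to $O(e^{-ct})$, the value $\tilde r(A)$ is the mean label of $A$ for the weights $e^{-m_i}$.

The function $\bar\rho+V/L_n$ is negligible. By \eqref{eq:coreleaf}, $\tilde r(A)\simeq0$ uniformly over the sets containing the core. Moreover $|S(\text{core})|\leq C(\bar\rho+V/L_n)L_n$, so each core type carries a fixed proportion of $L_n$ whenever $\bar\rho+V/L_n$ is below a small constant. The two sides of the cut through the core therefore have values $\simeq\pm1$.

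An observation of type $*$ lies in a set made only of observations of this type, produced by cuts of length $100$. Apart from these sets, the sides that do not contain the core come from cuts of total length less than $42$. Up to negligible terms, the margins of type $*$ thus grow at speed at least $58$, and all others at speed at most $42$. The weight of type $*$ is therefore at most $Ce^{-t}$ times that of any other type, and it can be ignored in every leaf that contains another type.

We are left with the following leaves. On side $\pm$, the outer sides of the vertical cuts have rates $g$, $G$, $15$, $2+\epsilon$, $2$ and values $\simeq\pm1$, $\pm a_1$, $\pm a_2$, $\pm a_3$, $\pm1$. The vertical set made of type $*$ has value $\simeq-1$ and comes from a gap of length $1$. The upper sides of the cuts at heights in $(0,\sqrt\epsilon)$ have rates $3\epsilon$, $3\epsilon$, $\sqrt\epsilon-6\epsilon$ and values $\simeq s_1,s_2,s_3$. Since $M_k'$ is a convex combination of the $m_i'$ of its type, adding these contributions gives \eqref{eq:reduced}. It also gives
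\begin{align*}
\sum_A\mu_1(A)\tilde r(A)&\simeq g+G_+a_1^++15a_2^++(2+\epsilon)a_3^++2-1\\
&\simeq(M_4^+)'-1-3\epsilon(s_1+s_2)
\end{align*}
and $\sum_A\mu_2(A)\tilde r(A)\simeq U$. Point (iii) follows from \eqref{eq:T}, \eqref{eq:RN} and \eqref{eq:test}. The sets containing the core make a negligible contribution to it, by Step~2 and because $Q(A;x)\leq Q(A)$.
\end{proof}

\subsection{Proofs related to Section~\ref{sec:osc}}
We use the following elementary bound. If $u$ is locally Lipschitz and $u'\leq-\gamma+f$ almost everywhere on $\{u>0\}$, with $\gamma>0$ and $f\geq0$, then integrating the derivative of $\max(u,0)$ gives
\begin{equation}\label{eq:drift}
\max(u(t),0)+\gamma\,\leb\{t'\leq t:u(t')>0\}\leq\max(u(0),0)+\int_0^tf.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
On each side, define
\[
\omega=\log\frac{w_2+w_4}{w_3},\qquad\zeta=M_4-M_2,\qquad\psi=\frac{M_2+M_3}2-M_1.
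\]
All three are $O(1)$ at time $0$. We control them in turn. Constants $C_\kappa$ may also depend on $\kappa_\pm$.

We have $a_2=\tanh(\omega/2)$, and $\omega'$ is a convex combination of $M_3'-M_2'$ and $M_3'-M_4'$. By \eqref{eq:reduced}, $|\omega'+30\tanh(\omega/2)|$ is at most $9$ plus a negligible function. Since $30\tanh(1/2)>13$, we can apply \eqref{eq:drift} to $|\omega|-1$ and obtain
\begin{equation}\label{eq:omega}
|\omega|\leq C(1+\delta t),\qquad\mathbf 1_{\{|\omega|>1\}}\simeq0.
\end{equation}

When $|\omega|\leq1$, the quantity $(2+\epsilon)(1+a_3)=(4+2\epsilon)w_4/(w_3+w_4)$ lies between $1$ and $12$ times $w_4/(w_2+w_4)=1/(1+e^\zeta)$. By \eqref{eq:omega}, there is a function $\xi\simeq(2+\epsilon)(1+a_3)$ such that
\begin{equation}\label{eq:xi}
\frac1{1+e^\zeta}\leq\xi\leq\frac{12}{1+e^\zeta}\qquad\text{at all times.}
\end{equation}
With $g+G=1+\kappa$, the equations \eqref{eq:reduced} become
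\begin{align}
\zeta'&\simeq\xi-\epsilon\pm3\epsilon(s_1+s_2),\qquad E'\simeq\xi^+-\xi^-+6\epsilon s_1,\label{eq:zeta}\\
\psi'&\simeq G(1-a_1)-\kappa-\xi/2+O(\sqrt\epsilon).\label{eq:psi}
\end{align}
Let $\zeta_0=\log(24/\kappa)$. On $\{\zeta<\zeta_0\}$ we have $\xi-7\epsilon\geq\kappa/50$ if $\epsilon$ is small. By \eqref{eq:drift}, the time spent in this set up to $t$ is at most $C_\kappa(1+\delta t)$.

Suppose that $|\omega|\leq1$ and $\zeta\geq\zeta_0$. Then $w_4\leq w_2$, and $w_2$ and $w_3$ are within absolute constant factors of each other. As $e^\psi=w_1/\sqrt{w_2w_3}$, the term $G(1-a_1)$ is within absolute constant factors of $1/(1+e^\psi)$. The other terms in \eqref{eq:psi} add up to a number in $[-2\kappa,-\kappa/2]$. So there is an absolute constant $C_0$ such that, for small $\kappa$, the right-hand side of \eqref{eq:psi} pushes $\psi$ towards $-\log\kappa$ at speed at least $\kappa/4$ whenever $|\psi+\log\kappa|>C_0$. At the times excluded above, this right-hand side is bounded. We apply \eqref{eq:drift} once more, including the indicator of the excluded times in $f$. We conclude that, outside a subset of $[0,t]$ of measure at most $C_\kappa(1+\delta t)$, both sides satisfy
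\begin{equation}\label{eq:good}
|\omega|\leq1,\qquad\zeta\geq\zeta_0,\qquad|\psi+\log\kappa|\leq C_0.
\end{equation}

Under \eqref{eq:good}, $w_3+w_4\leq C\kappa_-w_1$ on both sides, so $|s_j-s_3|\leq C\kappa_-$. Moreover,
\[
s_3=\tanh\frac{M_1^--M_1^+}2\qquad\text{and}\qquad\Big|M_1^--M_1^+-\frac E2\Big|\leq2C_0.
\]
Choose $C_*$ such that $\tanh(C_*/4-C_0)\geq1-\kappa_-$. Define $s=\sign E$ if $|E|\geq C_*$, and $s=s_3$ otherwise. Then $|s_j-s|\leq C\kappa_-$ under \eqref{eq:good}. In slow time and for small $\epsilon$, we get
\[
\int_0^\tau|s_j-s|\leq C\kappa_-\tau+2C_\kappa(\epsilon+\delta\tau)\leq1+C\kappa_-\tau.
\]
Put $f_\pm=\xi^\pm/\epsilon$. By \eqref{eq:xi}, $1\leq(\epsilon+e^{Z_\pm})f_\pm\leq12$, which gives the conditions on $f_\pm$ in \eqref{eq:cond}. Dividing \eqref{eq:zeta} by $\epsilon$ yields \eqref{eq:slow}. The absolute errors have integral at most $C(1+\delta\tau/\epsilon+\kappa_-\tau)\leq C(1+\kappa_-\tau)$.

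It remains to locate the system at $\tau=1$. Let $I(t)=\int_0^t\xi\geq0$. By \eqref{eq:zeta}, $\zeta=I+O(1)$ for $t\leq1/\epsilon$. On this interval, \eqref{eq:xi} gives $c\leq(e^I)'\leq C$, so $I(1/\epsilon)=\log(1/\epsilon)+O(1)$. Hence, at $\tau=1$, we have $Z_\pm=O(1)$ and
\[
E=2\log(\kappa_-/\kappa_+)+I^+-I^-+O(1)=2\log(\kappa_-/\kappa_+)+O(1).
\]
After enlarging $C_*$, this proves \eqref{eq:cond} and \eqref{eq:kick}. Finally, \eqref{eq:M4} follows from \eqref{eq:reduced}, \eqref{eq:omega} and the identity $2M_4=(M_3+M_4)+\log(1+e^\zeta)-\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
We have $\dot Z_\pm\geq\rho_\pm$ when $Z_\pm\leq-3$, and $\dot Z_\pm\leq6+\rho_\pm$ when $Z_\pm\geq3$. Therefore
\begin{equation}\label{eq:Z}
-(2C_*+3+\eta\tau)\leq Z_\pm(\tau)\leq6\tau+2C_*+3+\eta\tau,
\end{equation}
which proves the first claim. Define $B_+=Z_-+E$ and $B_-=Z_+-E$. By \eqref{eq:slow},
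\[
\dot B_\pm=-1+f_\pm+\rho_\mp\pm\rho_0.
\]
Call $u\geq1$ a \emph{$\pm$-time} if $h=B_\pm(u)$ satisfies
\[
h\geq\max(2u,h_*/2)\qquad\text{and}\qquad\pm E(u)\geq h/200.
\]
If $h_*$ is large, then $1$ is a $+$-time. We claim that if $u$ is a $+$-time, then $v=u+1.1h$ is a $-$-time, with
\begin{equation}\label{eq:claim}
B_-(v)\leq13v\qquad\text{and}\qquad\int_1^vs\geq v/5.
\end{equation}
The same then holds with the signs exchanged. Iterating from $u=1$ produces times $\tau_0,\tau_1,\ldots$ whose successive ratios lie between $1+1.1\times2$ and $1+1.1\times13$, and the lemma follows.

To prove the claim, note that $v\leq1.6h$. We write $o(h)$ for any quantity bounded in absolute value by an absolute constant times $C_*+\eta h$. It is an arbitrarily small multiple of $h$ if $\eta_0$ and $C_*/h_*$ are small. Up to time $v$, the error terms have integral $o(h)$, and $Z_\pm\geq-o(h)$ by \eqref{eq:Z}.

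Let $u_1$ be the first time in $[u,v]$ at which $E=C_*$, with $u_1=v$ if there is none. On $[u,u_1]$ we have $s=1$. With $I(\tau)=\int_u^\tau f_+$, this gives
\begin{equation}\label{eq:Zplus}
Z_+(\tau)\geq5(\tau-u)+I(\tau)-o(h).
\end{equation}
So the derivative of $e^I$ is at most $12e^{-5(\tau-u)+o(h)}$, and $I(u_1)=o(h)$. Consequently,
\begin{equation}\label{eq:B}
B_+(\tau)=h-(\tau-u)+o(h)
\end{equation}
on $[u,u_1]$. On this interval $B_+=Z_-+E\geq-o(h)$. Hence $u_1\leq u+h+o(h)<v$, and $E(u_1)=C_*$.

Next we bound $u_1$ from below. On $[u,u_1]$, whenever $Z_-\geq1$ we have $\dot E\geq6-12/e+\rho_0\geq\rho_0$. Since $E$ falls from at least $h/200$ to $C_*$, there must be a time in $[u,u_1]$ at which $Z_-\leq1$. Let $u_2$ be the last one. Then $E(u_2)\leq E(u_1)+o(h)$, so $B_+(u_2)\leq o(h)$. By \eqref{eq:B}, $u_1\geq u_2\geq u+h-o(h)$. We have shown that $u_1=u+h+o(h)$.

On $[u_1,v]$, we use \eqref{eq:Zplus} at time $u_1$ and $\dot Z_+\geq-7+\rho_+$ to get $Z_+\geq4.3h-o(h)\geq4h$. So $\int_{u_1}^vf_+=o(h)$, and \eqref{eq:B} remains valid up to $v$. Thus $-E(v)=Z_-(v)+0.1h+o(h)$. Together with \eqref{eq:Z}, this gives
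\[
0.1h-o(h)\leq-E(v)\leq6v+0.1h+o(h),\qquad4h\leq Z_+(v)\leq6v+o(h).
\]
It follows that $2v\leq4h\leq B_-(v)\leq13v$. Also $Z_+(v)\leq9.6h+o(h)\leq199|E(v)|$, which means that $-E(v)\geq B_-(v)/200$. So $v$ is a $-$-time. Finally,
\[
\int_1^vs\geq(u_1-u)-(v-u_1)-u\geq0.4h-o(h)\geq v/5,
\]
which completes the proof of \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:osc}]
Choose $\kappa_-$ such that Lemma~\ref{lem:slow} applies with $\eta\leq\min(\eta_0,1/100)$. This fixes $C_*$ and $h_*$. Choose $\kappa_+$ such that \eqref{eq:kick} ensures $E(1)\geq h_*$, and then choose $\epsilon_0$ small. Lemma~\ref{lem:osc} applies. With $t_k=\tau_k/\epsilon$, \eqref{eq:kick} and \eqref{eq:M4} give, for large $k$,
\[
(-1)^k\int_0^{t_k}s_j\,\rmd t\geq\frac{t_k}6\quad(j=1,2,3),\qquad|M_4^+(t_k)-t_k|\leq C\epsilon t_k.
\]
Since $U/\sqrt\epsilon$ is a convex combination of the $s_j$, integrating Proposition~\ref{prop:reduced}~(iii) yields \eqref{eq:osc}.

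Now pick one observation of each of the types $(3,\pm)$ and $(4,\pm)$. Let $\Lambda(m)$ be the sum of the two margins on side $+$ minus the sum of the two on side $-$. By Proposition~\ref{prop:reduced},
\[
\Lambda(m(t))=6\epsilon\int_0^ts_2+O(1+\epsilon^2t).
\]
If $\epsilon_0$ is small, then $(-1)^k\Lambda(m(t_k))\geq\epsilon t_k/2$ for large $k$. As $\Lambda$ is linear and $\|m(t)\|_\infty\leq C(1+t)$, the direction of $m(t)$ has no limit.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:algo} and~\ref{thm:risk}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the planar design, with $g$ and $\kappa_\pm$ as above. Fix $\epsilon\leq\epsilon_0$ so small that $\delta=\epsilon^2\leq\delta_0$ and $\chi_{\min}\sqrt\epsilon/6-C\epsilon\geq3\epsilon$, where $C$ is the constant in \eqref{eq:osc}. Place the eleven points in $(0,a)^p$ as in Proposition~\ref{prop:cluster}. If $\sigma\leq\delta$ is small enough, they satisfy \ref{A2} with $\delta/2$ in place of $\delta$. They also satisfy \eqref{eq:test} with $\delta/2$, for all $x\in[a,1]^p$ and $\chi_j=\chi_j(x)$.

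By $(\star)$, we can surround these points by disjoint open balls so small that a totally randomized tree divides one of them with probability at most $2^{-d-2}\sigma\delta$. When no ball is divided, each observation lies in the same leaf as the center of its ball. So every sample as in the theorem satisfies \ref{A1}, \ref{A2} and \eqref{eq:test}, whatever its size.

The path $m_i(t)=y_i\hat F_{t/\sigma}(x_i)$ satisfies \ref{A3} with $\rho=0$. Proposition~\ref{prop:reduced} gives (i). Proposition~\ref{prop:osc} gives (iii), and also $(-1)^k\hat F_{t_k/\sigma}\geq2\epsilon t_k$ on $[a,1]^p$ for large $k$. This proves (ii), and we take $c\leq\sigma\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
In this proof, constants may depend on the sample and on $\sigma$. Modify the algorithm by computing each tree from the truncated margins $\max(m_i,-2/a-2)$. The modified trees are uniformly bounded. Their expectation is a Lipschitz function of $m\in\R^n$ for the uniform norm. Indeed, the leaf values have bounded derivatives because $|\ell'''|\leq\ell''$, and the density of the splits is Lipschitz in the residuals, which are now bounded.

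We first construct a path satisfying \ref{A3}. The margins $m^{(l)}$ of the modified algorithm satisfy
\[
m_i^{(l+1)}-m_i^{(l)}=\sigma\lambda\big(\sigma^{-1}y_i\T(m^{(l)})(x_i)+D_i^{(l+1)}\big),
\]
where the $D^{(l)}$ are bounded martingale differences. Group the steps into blocks of length $J$, and put $\theta=J\sigma\lambda$. Let $m(t)$ be the piecewise linear path with $m(j\theta)=m^{(jJ)}$. It stays within $C\theta$ of $m^{([t/(\sigma\lambda)])}$. On the $j$th block, its error satisfies $\rho\leq C\theta+N_j$, where $N_j$ is the norm of the average of the $D^{(l)}$ over that block.

The variable $N_j$ is bounded, and its conditional expectation given the earlier blocks is at most $C/\sqrt J$. Fix $J$ so large that the conditional expectation of $e^{N_j}$ is at most $e^{\delta/4}$. Then $\exp\sum_{j\leq k}(N_j-\delta/4)$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-e^{-\delta/(4\theta)}$,
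\[
\theta\sum_{j\leq k}N_j\leq\frac\delta4(1+k\theta)\qquad\text{for all }k\geq1.
\]
For small $\lambda$, this event implies $\int_0^t\rho\leq\delta(1+t)$ for all $t$. Step~1 in the proof of Proposition~\ref{prop:reduced} uses \ref{A3} only until a margin reaches $-2/a-1$, and it shows that this never happens. On our event, the truncation is therefore never active, the two algorithms coincide, and Assumption~\ref{ass:A} holds. Properties (i) and (iii) follow.

For (ii), write $l=[t/(\sigma\lambda)]$. Uniformly in $x$,
\[
\hat F_l^\lambda(x)=\int_0^t\sigma^{-1}\T(m(t'))(x)\,\rmd t'+O(1+\theta t)+\lambda W_l(x),
\]
where $W_l$ is the sum of the first $l$ modified trees, each centered by its conditional expectation. In view of \eqref{eq:osc}, it suffices to take $\lambda$ small and to show that $\sup_x|W_l(x)|/l\to0$ almost surely.

At each fixed $x$, this is the strong law for martingales with bounded increments. Given $\gamma>0$, partition $[0,1]^p$ into finitely many cubes, each of which is divided by the next tree with conditional probability at most $\gamma$. This is possible by $(\star)$, since the density of the splits is bounded. At two points of the same cube, the increments of $W_l$ differ by at most $C(\gamma+\mathbf 1_{\{\text{the cube is divided}\}})$. The strong law, applied to these indicators and to one point of each cube, gives $\limsup_l\sup_x|W_l(x)|/l\leq C\gamma$. Since $\gamma$ is arbitrary, the proof is complete.
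\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Take $a=1/n$ and the sparse design. Fix $\epsilon\leq\epsilon_0$ such that $\delta=\epsilon^2\leq\delta_0$ and $\sqrt\epsilon/6>C\epsilon$ in \eqref{eq:osc}. Place the $p+8$ design points as in Proposition~\ref{prop:cluster}, with $\sigma\leq\delta$ so small that \ref{A2} holds for this whole family. Give mass $\alpha/20$ to each of the ten types $(k,\pm)$, and spread the remaining mass $1-\alpha/2$ uniformly over the points of type $*$. Along the first coordinate, the labels read
\[
-,\,+,\,-,\,-,\,-,\,+,\,+,\,+,\,-,\,+,\,-,
\]
so $Y$ is a step function of $X^1$ with six jumps.

With probability at least $1-11e^{-n\alpha/20}\geq1-\alpha$, all eleven types occur in the sample. Then \ref{A1} holds. So does \ref{A2}, because the trace of a leaf or of a side of a cut on the sample is determined by its trace on the whole family.

Let $x$ be a point of type $*$ that does not occur in the sample. Consider a cut that separates the sample into two nonempty parts. If it is along coordinate $1$ or $2$, then $x$ lies on its upper side. If it is along a later coordinate, then $x$ lies on the side of the core. Hence \eqref{eq:test} holds with $\chi_1=\chi_2=1$. By Proposition~\ref{prop:osc}, for large $k$ the predictor $\hat F_{t_k/\sigma}$ has sign $(-1)^k$ at all such points. They have label $-1$ and total mass at least
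\[
\Big(1-\frac\alpha2\Big)\Big(1-\frac n{p-2}\Big)\geq1-\alpha.
\]
Every other atom occurs in the sample and is eventually classified correctly, by Proposition~\ref{prop:reduced}~(i). So the test error at time $t_k/\sigma$ is $0$ for large odd $k$ and at least $1-\alpha$ for large even $k$.
\end{proof}

\end{document}
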